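\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mC}{\mathcal C}
\newcommand{\mN}{\mathcal N}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Two-Way Broadcast Channel Games: A Welfare-Regret Duality and Convergence to the MIMO Capacity Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish users of a Gaussian MIMO broadcast channel (BC) who share only a sum power constraint need not reach the boundary of the capacity region, and their equilibria need not match those of the dual multiple access channel (MAC). This paper shows that both defects can be removed by playing the two games against each other. One bilinear term is added to the common constraint, and every player still maximizes its own rate. For any Gaussian MIMO interference network, and any forward and reverse strategies of equal total power, the weighted sum rate plus the total regret of the players is shown to be the same in both directions. For the BC and the MAC, with distinct positive weights and coding orders matched to them, this identity bounds the gap to capacity linearly in the regret once the regret is below a threshold. The slope and the threshold depend only on the weights and are tight up to absolute constants in the worst case. Under the same assumptions, alternating normalized equilibria started from silence converge geometrically after a transient, and the number of rounds is bounded independently of the channel matrices and the signal-to-noise ratio. For arbitrary weights in $[0,1]$, a small perturbation of the weights brings $K$ users within $n\epsilon$ nats of the optimum in $O(nK^2\epsilon^{-2}\log K)$ rounds, where $n$ is the number of base station antennas. Efficiency and the geometric rate extend to multiple linear transmit constraints, under a rank condition and with an additional uplink player who selects the noise.
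\end{abstract}

\section{Introduction}
\label{sec:intro}

The capacity regions of the Gaussian MIMO broadcast channel (BC) and multiple access channel (MAC) are achieved by covariance matrices that are designed jointly. In a decentralized network each covariance is chosen by a user who cares about one rate only. Such users water-fill against the interference they receive and ignore the interference they cause. The resulting games have been studied in detail for the MAC and the interference channel \cite{Lai08,Belmega11,Scutari09}. A basic design question is whether a simple common rule can make the capacity region self-enforcing, and whether selfish play then finds the desired point quickly.

Yerramalli, Jain and Mitra \cite{YJM13} took up the first of these questions for the BC and the sum power MAC. They modeled both as generalized Nash equilibrium problems (GNEPs), in which a regulator selects a normalized equilibrium (NoE) in the sense of Rosen \cite{Rosen65} by assigning weights to the players. They stated that all NoEs are Pareto-optimal and that the information theoretic duality of \cite{Vishwanath03} carries equilibria of one channel to equilibria of the other. They also suggested an extension to multiple transmit constraints. With several antennas, however, both statements fail (Example \ref{ex:counter}). The covariance transformation of \cite{Vishwanath03} preserves rates, but it does not map a unilateral deviation to a unilateral deviation.

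Much is known about the optimal covariances themselves. Liu, Liu, Xiang and Luo \cite{Liu10} showed that they have a \emph{polite water-filling} structure, in which the interference covariance of the reverse link acts as a penalty on the forward link. They also gave algorithms that pass between the two directions, including a monotone one for networks without interference loops. Chen and You \cite{Chen13} derived network duality from a minimax Lagrangian and obtained a monotone algorithm for general networks. Most recently, Shen and Yu \cite{Shen26} matched the Karush-Kuhn-Tucker (KKT) points of the BC and the MAC for general weights, the covariances of each channel being scaled multipliers of the other. In these algorithms, as in interference pricing \cite{Huang06} and sum power iterative water-filling \cite{Jindal05,Kobayashi06}, the users carry out prescribed updates. The structural results concern stationary points and do not say what selfish play does away from them.

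In this paper we let the uplink and the downlink regulate each other. The common constraint of each game receives one extra term, bilinear in the downlink and uplink covariances, which turns every selfish best response into a polite water-filling. Our starting point is an identity that holds for every Gaussian MIMO interference network and every pair of strategy profiles with the same total power, whether or not they are equilibria:
\[
\text{forward welfare}+\text{forward regret}=\text{reverse welfare}+\text{reverse regret}.
\]
Here welfare is the weighted sum rate, and regret is the sum of the gains available from unilateral deviations. Thus \emph{every} NoE in one direction improves on the profile that it answers, by exactly the regret left in that profile (Theorem \ref{thm:duality}). When both directions are in equilibrium, each user has the same rate in both (Theorem \ref{thm:network}).

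We then specialize to the BC and the MAC, with the coding orders matched to the weights. All two-way equilibria are then optimal, and they generate the whole capacity region (Theorem \ref{thm:efficient}). This static fact can also be obtained from the KKT analyses of \cite{Liu10,Shen26}. Our main results are quantitative. For distinct positive weights, small regret forces a proportionally small gap to capacity, with constants that depend on the weights alone (Theorem \ref{thm:robust}). As a consequence, alternating equilibrium play started from silence converges geometrically after a transient, and neither the rate nor the bound on the transient depends on the channels or the power (Theorem \ref{thm:rate}). Tied or zero weights are handled by a small perturbation, at a polynomial cost that is again independent of the channels (Corollary \ref{cor:all}). We are not aware of an earlier channel-independent geometric rate for a water-filling iteration on the weighted problem, even with obedient users. Under a rank condition, efficiency and the geometric rate persist with multiple linear transmit constraints if the uplink game includes a player who chooses the noise (Theorem \ref{thm:multi}).

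Section \ref{sec:prelim} fixes the model and recalls the facts we use. Section \ref{sec:game} defines the coupled games, and Section \ref{sec:duality} proves the duality for general networks. Section \ref{sec:pareto} treats efficiency and convergence for the BC and the MAC. Section \ref{sec:multi} covers multiple constraints, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, $|\cdot|$ is the determinant of a matrix, and $x_+=\max(x,0)$.

\subsection{Signal Model}

A network has $K\ge2$ links. Link $k$ has a direct channel $H_k\neq0$ and a weight $r_k>0$. For $j\ne k$, the matrix $G_{kj}$ is the channel from transmitter $j$ to receiver $k$; it is zero if that interference is cancelled. The reverse network uses the conjugate transposes of all channels. A \emph{forward profile} $Q=(Q_1,\dots,Q_K)$ and a \emph{reverse profile} $S=(S_1,\dots,S_K)$ are tuples of positive semidefinite input covariances. The interference-plus-noise covariances are
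\begin{equation}
A_k(Q)=I+\sum_{j\ne k}G_{kj}Q_jG_{kj}^H,\qquad
B_k(S)=I+\sum_{j\ne k}G_{jk}^HS_jG_{jk}.
\end{equation}
The utilities of the forward and reverse players are their rates,
\begin{equation}
v_k(Q)=\log|I+A_k^{-1}H_kQ_kH_k^H|,\qquad
u_k(S)=\log|I+B_k^{-1}H_k^HS_kH_k|.
\end{equation}
We write $V=\sum_kr_kv_k$ and $U=\sum_kr_ku_k$ for the welfare in the two directions, $p(Q)=\sum_k\Tr Q_k$ for the total power of a profile, and $P>0$ for the power available in each direction.

The \emph{BC-MAC pair} with $n$ base station antennas is the case where each $H_k$ has $n$ columns, $G_{kj}=H_k$ for $j<k$, and $G_{kj}=0$ for $j>k$. Then
\begin{equation}
A_k=I+H_k\Big(\sum_{j<k}Q_j\Big)H_k^H,\qquad
B_k=I+\sum_{j>k}H_j^HS_jH_j .
\label{e:bcmac}
\end{equation}
The BC uses dirty paper coding in the order $K,\dots,1$, and the MAC decodes in the order $1,\dots,K$. We use (\ref{e:bcmac}) to define $B_0$ as well. With $r_0=0$ and $\Delta_k=r_{k+1}-r_k$,
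\begin{equation}
U(S)=\sum_{k=0}^{K-1}\Delta_k\log|B_k(S)|.
\label{e:U}
\end{equation}
We use three known facts about this pair.
\begin{itemize}
\item[(F1)] The BC and the MAC with sum power $P$ have the same capacity region $\mC$ \cite{Vishwanath03,Weingarten06}.
\item[(F2)] If $0\le r_1\le\dots\le r_K$, then $W^*:=\max_{R\in\mC}\sum_kr_kR_k$ equals $\max_{p(S)\le P}U(S)$, by the polymatroid structure of the MAC \cite{Tse98}.
\item[(F3)] For each BC profile $Q$ there is a MAC profile $S$ with $p(S)\le p(Q)$ and $u_k(S)=v_k(Q)$ for all $k$ \cite{Vishwanath03}.
\end{itemize}
For weights ordered as in (F2), $U$ is concave and nondecreasing by (\ref{e:U}), so it has a maximizer $S^*$ with $p(S^*)=P$. Any weights can be put in this order by relabeling the users, that is, by matching the coding orders to the weights.

\subsection{Normalized Equilibria}

Suppose that the players share one constraint. A profile is a generalized Nash equilibrium (GNE) if it is feasible and no player can raise its rate by a feasible unilateral change. It is an NoE for the weights $r$ if the multiplier of the constraint in the problem of player $k$ is $\lambda/r_k$, with $\lambda$ common to all players \cite{Rosen65}. The games of \cite{YJM13} use the constraints $p(Q)\le P$ and $p(S)\le P$. The following example shows that Theorems 5 and 6 of \cite{YJM13} do not hold as stated, so that some change to these games is needed.

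\begin{example}
\label{ex:counter}
Let $H_1=(1,0)$, $H_2=(1,1)/\sqrt2$ and $P=16$. At a GNE of the BC each beam points along its own channel, so $Q_k=p_kH_k^HH_k$ with $p_1+p_2=16$. Then
\[
v_1+v_2=\log\frac{(1+p_1)(1+p_1/2+p_2)}{1+p_1/2}\le\log34,
\]
and by symmetry the same bound holds for the other encoding order. In the MAC, $S_1=S_2=8$ is a GNE with $u_2=\log9$ and $u_1\ge\log5$, so its sum rate is at least $\log45$. The equilibrium rate regions therefore differ.

Moreover, $(p_1,p_2)=(4,12)$ is an NoE of the BC for $r=(1,3)$, with rates $(\log5,\log5)$. Give each user power $8$ and turn the first beam to $(1,-1)^T/\sqrt2$. The same encoding order now yields $(\log5,\log9)$, so this NoE is not Pareto-optimal.
\end{example}

\subsection{Water-Filling on a Single Link}

The next lemma collects standard consequences of water-filling and of the reciprocity of a single link \cite{Telatar99,Vishwanath03}. Formula (b) also appears in \cite{Chen13,Shen26}.

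\begin{lemma}
\label{lem:wf}
Fix $k$, matrices $A,B\succ0$ and $\lambda=1/\tau>0$. Let $g_i$ be the nonzero squared singular values of $A^{-1/2}H_kB^{-1/2}$. The problems
\[
\max_{Q_k\succeq0}\ r_k\log|I+A^{-1}H_kQ_kH_k^H|-\lambda\Tr[BQ_k],\qquad
\max_{S_k\succeq0}\ r_k\log|I+B^{-1}H_k^HS_kH_k|-\lambda\Tr[AS_k]
\]
have unique solutions. These are continuous in $(A,B,\tau)$ and extend continuously by zero to $\tau=0$. Furthermore:
\begin{itemize}
\item[(a)] Both solutions have rate $\sum_i(\log(r_k\tau g_i))_+$, and
\[
\Tr[BQ_k]=\Tr[AS_k]=\sum_i(r_k\tau-1/g_i)_+\le r_k\tau\rank H_k .
\]
Hence the two problems have the same value, which we call $\Phi_k(A,B)$.
\item[(b)] The solutions satisfy $Q_k=r_k\tau\big(B^{-1}-(B+H_k^HS_kH_k)^{-1}\big)$.
\item[(c)] The function $B\mapsto\Phi_k(A,B)+r_k\log|B|$ is concave.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $E\diag(\sqrt{g_i})F^H$ be a thin singular value decomposition of $A^{-1/2}H_kB^{-1/2}$, and put $\Lambda=\diag((r_k\tau-1/g_i)_+)$. In the variables $B^{1/2}Q_kB^{1/2}$ and $A^{1/2}S_kA^{1/2}$ both problems are ordinary water-filling problems, with unique solutions $F\Lambda F^H$ and $E\Lambda E^H$. These are continuous matrix functions of the two Gram matrices and of $\tau$. Substitution gives (a) and (b). The function in (c) is the maximum over $S_k\succeq0$ of $r_k\log|B+H_k^HS_kH_k|-\lambda\Tr[AS_k]$, which is jointly concave in $(B,S_k)$.
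\end{IEEEproof}

\section{The Two Directions as Coupled Generalized Nash Equilibrium Problems}
\label{sec:game}

Define the \emph{round-trip interference}
\begin{equation}
X(Q,S)=\sum_k\sum_{j\ne k}\Tr[S_kG_{kj}Q_jG_{kj}^H].
\end{equation}
For the BC-MAC pair it equals $\sum_{j<k}\Tr[Q_j\,H_k^HS_kH_k]$. It then involves only the covariances that the base station transmits and receives, and it does not involve the weights. Summing in the two possible orders gives
\begin{equation}
\sum_k\Tr[B_k(S)Q_k]=p(Q)+X(Q,S),\qquad
\sum_k\Tr[A_k(Q)S_k]=p(S)+X(Q,S).
\label{e:balance}
\end{equation}

Given $S$, let the forward players maximize their own rates under the single common constraint $p(Q)+X(Q,S)\le b$. The regulator sets the allowance $b$ so that the radiated power is $P$. This constraint is linear in $Q$, and $v_k$ is concave in $Q_k$. By (\ref{e:balance}), the NoE conditions take the following form.

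\begin{mydef}
\label{def:noe}
A forward profile $Q$ is an \emph{NoE against $S$} if $p(Q)=P$ and, for some $\lambda>0$, each $Q_k$ maximizes $r_kv_k-\lambda\Tr[B_k(S)Q_k]$ with the other covariances fixed. A reverse profile $S$ is an \emph{NoE against $Q$} if $p(S)=P$ and, for some $\lambda>0$, each $S_k$ maximizes $r_ku_k-\lambda\Tr[A_k(Q)S_k]$ with the other covariances fixed. The pair $(Q,S)$ is a \emph{two-way equilibrium} if each is an NoE against the other. The two multipliers are not required to agree.
\end{mydef}

The NoEs of \cite{YJM13} are the NoEs against the zero profile.

\begin{mydef}
\emph{Alternating play} is any sequence in which $Q^0=0$ and, in round $t\ge1$, $S^t$ is an NoE against $Q^{t-1}$ and $Q^t$ is an NoE against $S^t$.
\end{mydef}

If there are several NoEs, any one may be selected. For the BC-MAC pair and a given $\lambda$, the equilibrium is reached by one pass of best responses, in the order $1,\dots,K$ on the BC and $K,\dots,1$ on the MAC. The regulator only has to adjust the scalar $\lambda$ until the power is $P$.

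\begin{prop}
\label{prop:exist}
In every network there is an NoE against each profile of power at most $P$. The multipliers of all these NoEs lie in one compact subset of $(0,\infty)$.
\end{prop}
\begin{IEEEproof}
By symmetry it suffices to treat the forward game. For $p(Q),p(S)\le P$, the matrices $A_1(Q)$ and $B_1(S)$ range over compact sets of positive definite matrices. Since $H_1\ne0$, Lemma \ref{lem:wf}(a) gives a $\bar\tau$ such that, for all these matrices and all $\tau\ge\bar\tau$, the best response of player $1$ has trace larger than $P$. Every NoE therefore has $\tau<\bar\tau$. It also has $P\le\sum_k\Tr[B_kQ_k]\le\tau\sum_kr_k\rank H_k$. This proves the second claim.

Consider the compact convex set of pairs $(Q,\tau)$ with $Q_k\succeq0$, $\Tr Q_k\le r_k\bar\tau\rank H_k$ and $0\le\tau\le\bar\tau$. Map $Q$ to the tuple of best responses at level $\tau$, and map $\tau$ to the projection of $\tau+P-p(Q)$ onto $[0,\bar\tau]$. This is a continuous self-map, so it has a fixed point by Brouwer's theorem. If $\tau=0$ there, then $Q=0$ and $\tau$ is not fixed. If $\tau=\bar\tau$, then $p(Q)\le P$, contrary to the choice of $\bar\tau$. Hence $0<\tau<\bar\tau$ and $p(Q)=P$.
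\end{IEEEproof}

\section{Game Theoretic Duality between Forward and Reverse Links}
\label{sec:duality}

Throughout this section the network and the positive weights are arbitrary.

\subsection{Relationship between Welfare and Regret}

Fix $\lambda>0$ and a pair $(Q,S)$, and write $\Phi_k=\Phi_k(A_k(Q),B_k(S))$. The \emph{forward and reverse regrets} are
\begin{equation}
D_f=\sum_k\big(\Phi_k-r_kv_k+\lambda\Tr[B_kQ_k]\big),\qquad
D_r=\sum_k\big(\Phi_k-r_ku_k+\lambda\Tr[A_kS_k]\big).
\label{e:regret}
\end{equation}
Neither $A_k$ nor $B_k$ depends on the covariances of link $k$. By Lemma \ref{lem:wf}(a), each summand is therefore the most that one player can gain by deviating. These are the gap functions of Nikaido and Isoda \cite{Nikaido55}. They are nonnegative, and each vanishes exactly when all players in its direction use best responses.

\begin{thm}
\label{thm:duality}
For every $\lambda>0$ and all profiles $Q$ and $S$,
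\begin{equation}
V(Q)-\lambda p(Q)+D_f=U(S)-\lambda p(S)+D_r .
\label{e:duality}
\end{equation}
In particular, if $p(Q)=P$ and $S$ is any NoE against $Q$, then
\begin{equation}
U(S)=V(Q)+D_f\ge V(Q),
\label{e:improve}
\end{equation}
where $D_f$ is evaluated at the multiplier of $S$. The same holds with the directions exchanged.
\end{thm}
\begin{IEEEproof}
Substituting (\ref{e:balance}) in (\ref{e:regret}) shows that both sides of (\ref{e:duality}) equal
\begin{equation}
\Psi(Q,S)=\sum_k\Phi_k(A_k(Q),B_k(S))+\lambda X(Q,S).
\label{e:Psi}
\end{equation}
At an NoE against $Q$ we have $D_r=0$ and $p(S)=P$, which gives (\ref{e:improve}).
\end{IEEEproof}

Regret measures unilateral deviations. The next result shows that it also controls the welfare gained by a \emph{joint} deviation. The proof compares the deviation with its mirror image, which need not be a valid profile.

\begin{prop}
\label{prop:mirror}
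Let $\lambda>0$, let $Q$ be any forward profile, and let $S,S'$ be reverse profiles of power $P$. Put
\[
Y_k=B_k(S)^{-1/2}B_k(S')B_k(S)^{-1/2}-I .
\]
If $0\le\theta\le1$ and $\theta\|Y_k\|<1$ in operator norm for $k=1,\dots,K$, then the regrets at $(Q,S)$ satisfy
\begin{equation}
D_f+D_r\ \ge\ U\big(S+\theta(S'-S)\big)-U(S)+\sum_{k=1}^Kr_k\log|I-\theta^2Y_k^2| .
\label{e:mirror}
\end{equation}
\end{prop}
\begin{IEEEproof}
Let $S^\pm=S\pm\theta(S'-S)$ and $B_k=B_k(S)$. The entries of $S^-$ are Hermitian but may be indefinite. Still,
\[
B_k(S^\pm)=B_k^{1/2}(I\pm\theta Y_k)B_k^{1/2}\succ0,
\]
so (\ref{e:Psi}) defines $\Psi(Q,S^\pm)$. The identities (\ref{e:balance}) remain valid by linearity. Bound each $\Phi_k(A_k,B_k(S^-))$ from below by inserting $Q_k$ in the first problem of Lemma \ref{lem:wf}. Bound each $\Phi_k(A_k,B_k(S^+))$ from below by inserting $S_k^+\succeq0$ in the second. With (\ref{e:balance}) this gives
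\[
\Psi(Q,S^-)\ge V(Q)-\lambda p(Q),\qquad \Psi(Q,S^+)\ge U(S^+)-\lambda P .
\]
On the other hand, Lemma \ref{lem:wf}(c) and the linearity of $X$ in $S$ give
\[
\Psi(Q,S^+)+\Psi(Q,S^-)\le2\Psi(Q,S)-\sum_kr_k\log|I-\theta^2Y_k^2| .
\]
Finally, $2\Psi(Q,S)=V(Q)-\lambda p(Q)+U(S)-\lambda P+D_f+D_r$ by the proof of Theorem \ref{thm:duality}. Combining these relations yields (\ref{e:mirror}).
\end{IEEEproof}

\subsection{Two-Way Equilibria of General Networks}

Call a profile of power $P$ \emph{stationary} if the derivative of the welfare toward every other profile of power $P$ is nonpositive.

\begin{thm}
\label{thm:network}
The following hold in every network.
\begin{itemize}
\item[(a)] $V$ and $U$ have the same maximum over profiles of power $P$, and every maximizer belongs to a two-way equilibrium.
\item[(b)] At every two-way equilibrium, $D_f=D_r=0$ for a common $\lambda$, the rates satisfy $v_k(Q)=u_k(S)$ for all $k$, and both profiles are stationary.
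\item[(c)] Alternating play satisfies $U(S^1)\le V(Q^1)\le U(S^2)\le V(Q^2)\le\cdots$, and every limit point of $(Q^t,S^t)$ is a two-way equilibrium.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) Proposition \ref{prop:exist} and (\ref{e:improve}) give $\max U\ge\max V$, and the opposite inequality follows by symmetry. If $Q$ is a maximizer and $S$ is an NoE against it, then (\ref{e:improve}) forces $D_f=0$. Thus $Q$ is an NoE against $S$. Maximizers of $U$ are treated in the same way.

(b) Since $Q$ is an NoE against $S$, we have $V(Q)\ge U(S)$. At the multiplier of $S$ we have $D_r=0$, and (\ref{e:improve}) then gives $D_f=0$. So $Q_k$ and $S_k$ solve the two problems of Lemma \ref{lem:wf} with the same data, and their rates agree. The last sum in (\ref{e:mirror}) is $O(\theta^2)$. Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $S$ is stationary. By symmetry so is $Q$.

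(c) Monotonicity follows from Theorem \ref{thm:duality}. At $(Q^t,S^t)$, with the multiplier of $Q^t$, we have $D_f=0$ and $D_r=V(Q^t)-U(S^t)$. This tends to zero because the welfare is bounded. The multipliers stay in a compact subset of $(0,\infty)$, and the regrets are continuous in $(Q,S,\lambda)$. Hence both regrets vanish at any limit point, for some $\lambda>0$.
\end{IEEEproof}

The equality of the maxima in (a) is the known weighted sum rate duality \cite{Vishwanath03,Liu10,Chen13}. Here it follows from the existence of an equilibrium. Part (c) resembles the monotone forward-backward sweeps used in optimal control \cite{Zhu98}, but it does not require the interference graph to be acyclic.

\section{Relationship between Two-Way Equilibria and Pareto Optimal Solutions}
\label{sec:pareto}

From now on the network is the BC-MAC pair (\ref{e:bcmac}).

\subsection{Exact Equilibria}

\begin{thm}
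\label{thm:efficient}
Let $0<r_1\le\dots\le r_K$. Every two-way equilibrium has $V(Q)=U(S)=W^*$, so its rate vector is Pareto-optimal in $\mC$. Under alternating play the welfare converges to $W^*$. If the weights are distinct, the equilibrium is unique. As the positive weights and their matching orders vary, the nonnegative vectors dominated by equilibrium rate vectors have closed convex hull $\mC$.
\end{thm}
\begin{IEEEproof}
A stationary point of the concave function $U$ is a maximizer. The first two claims thus follow from Theorem \ref{thm:network} and (F2). If all $\Delta_k>0$, strict concavity of $\log|\cdot|$ in (\ref{e:U}) shows that all maximizers share the same $B_0,\dots,B_K$. Lemma \ref{lem:wf}(b) gives $Q_k=r_k\tau(B_k^{-1}-B_{k-1}^{-1})$, and $p(Q)=P$ determines $\tau$. This fixes $Q$, hence the $A_k$, and hence the best responses $S_k$. Finally, the hull in the statement and $\mC$ are compact, convex and downward closed in the nonnegative orthant. Their support functions agree at every positive weight vector, so they are equal.
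\end{IEEEproof}

\subsection{Approximate Equilibria}

Distinct positive weights, listed in increasing order, satisfy
\begin{equation}
r_{k+1}-r_k\ \ge\ \max\{\delta,\ \kappa r_k\},\qquad k=1,\dots,K-1,
\label{e:spacing}
\end{equation}
for some $\delta>0$ and $0<\kappa\le1$. These two numbers are the only parameters in the next bound. It does not involve the channels, the power, the multiplier or the numbers of antennas.

\begin{thm}
\label{thm:robust}
Assume (\ref{e:spacing}). For every $\lambda>0$, every $Q$ and every $S$ with $p(S)=P$, the total regret $D=D_f+D_r$ satisfies
\begin{equation}
D\ \ge\ \kappa\,\min\Big\{\frac{W^*-U(S)}{8},\ \frac{\delta}{150}\Big\}.
\label{e:robust}
\end{equation}
In particular, if also $p(Q)=P$ and $D<\kappa\delta/150$, then both $U(S)$ and $V(Q)$ are at least $W^*-9D/\kappa$.
\end{thm}
\begin{IEEEproof}
Let $g=W^*-U(S)\ge0$. We apply Proposition \ref{prop:mirror} with $S'=S^*$, and define $Y_0$ by the same formula as the other $Y_k$. Let $M$ be the largest eigenvalue of the matrices $I+Y_1,\dots,I+Y_K$. Since $Y_K=0$, we have $M\ge1$. Every eigenvalue $x$ of $Y_1,\dots,Y_K$ lies in $(-1,M-1]$, so $|x|\le M$. Choose
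\[
\theta=\frac{\kappa}{4M},\qquad\text{so that}\qquad\theta\le\tfrac14\quad\text{and}\quad\theta|x|\le\tfrac14 .
\]
Put $\varphi(x)=\log(1+\theta x)-\theta\log(1+x)$. This function is nonnegative on $(-1,\infty)$ by concavity of the logarithm. By (\ref{e:U}), $g=\sum_k\Delta_k\log|I+Y_k|$, and therefore
\[
U\big(S+\theta(S^*-S)\big)-U(S)=\theta g+\sum_{k=0}^{K-1}\Delta_k\Tr\varphi(Y_k).
\]
Insert this in (\ref{e:mirror}), drop the term $k=0$, and use $r_k\le\Delta_k/\kappa$. We obtain
\begin{equation}
D\ \ge\ \theta g+\sum_{k=1}^{K-1}\frac{\Delta_k}{\kappa}\sum_{x}\big[\kappa\varphi(x)+\log(1-\theta^2x^2)\big],
\label{e:eigs}
\end{equation}
where the inner sum runs over the eigenvalues of $Y_k$.

We now bound each bracket. For $s$ between $0$ and $x$ we have $0<1+s\le M$ and $0<1+\theta s\le1-\theta+\frac14$. Also $(1-\theta)/(1-\theta+\frac14)\ge\frac34$. Hence
\[
\kappa\varphi(x)=\kappa\int_0^x\frac{\theta(1-\theta)\,s}{(1+\theta s)(1+s)}\,ds
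\ \ge\ \frac{3\kappa\theta x^2}{8M}=\frac32\,\theta^2x^2 .
\]
Since $\theta^2x^2\le\frac1{16}$, we have $\log(1-\theta^2x^2)\ge-\frac{16}{15}\theta^2x^2$. Every bracket in (\ref{e:eigs}) is therefore at least $\frac{13}{30}\theta^2x^2\ge0$.

If $M\le2$, then $D\ge\theta g\ge\kappa g/8$. If $M>2$, some $Y_k$ with $1\le k<K$ has the eigenvalue $x=M-1>M/2$, for which $\theta x>\kappa/8$. This single term gives
\[
D\ \ge\ \frac{\delta}{\kappa}\cdot\frac{13}{30}\cdot\frac{\kappa^2}{64}\ >\ \frac{\kappa\delta}{150}.
\]
This proves (\ref{e:robust}). If $D<\kappa\delta/150$, it follows that $g\le8D/\kappa$. If also $p(Q)=P$, then (\ref{e:duality}) gives $V(Q)\ge U(S)-D\ge W^*-9D/\kappa$.
\end{IEEEproof}

\subsection{Convergence of Alternating Play}

Theorem \ref{thm:duality} turns regret into progress, and Theorem \ref{thm:robust} shows that a gap to capacity produces regret. It remains to bound the gap after the first round.

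\begin{prop}
\label{prop:first}
Let $0<r_1\le\dots\le r_K$. Every MAC NoE $S$ against the zero profile satisfies $W^*-U(S)\le nr_K\log(K+1)$.
\end{prop}
\begin{IEEEproof}
Here $A_k=I$. Write $B_k=B_k(S)$ and $B_k^*=B_k(S^*)$. The first order condition of player $k$ gives $r_kH_kB_{k-1}^{-1}H_k^H\preceq\lambda I$, and Lemma \ref{lem:wf}(a) gives $\lambda P\le n\sum_kr_k\le nKr_K$. For $j<k$ we have $B_j^{-1}\preceq B_{k-1}^{-1}\preceq I$, and $\sum_{j<k}\Delta_j=r_k$. Therefore
\begin{align*}
\sum_{j=0}^{K-1}\Delta_j\Tr[B_j^{-1}B_j^*]
&=\sum_{j=0}^{K-1}\Delta_j\Tr B_j^{-1}+\sum_{k=1}^K\Tr\Big[S_k^*H_k\Big(\sum_{j<k}\Delta_jB_j^{-1}\Big)H_k^H\Big]\\
&\le nr_K+\lambda P\ \le\ nr_K(K+1).
\end{align*}
Now $W^*-U(S)=\sum_j\Delta_j\log|B_j^{-1}B_j^*|$. Give each eigenvalue of $B_j^{-1}B_j^*$ the probability $\Delta_j/(nr_K)$ and apply Jensen's inequality.
\end{IEEEproof}

\begin{thm}
\label{thm:rate}
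Assume (\ref{e:spacing}) and let
\[
T_0=\frac{150\,n\,r_K\log(K+1)}{\kappa\delta}.
\]
For all channel matrices, all $P>0$ and any selection of NoEs, alternating play satisfies, for $t\ge T_0+1$,
\begin{equation}
W^*-V(Q^t)\ \le\ W^*-U(S^t)\ \le\ \min\{W^*,\ nr_K\log(K+1)\}\;e^{-\kappa(t-1-T_0)/9}.
\label{e:rate}
\end{equation}
In particular, for $0<\epsilon<1$, both directions have welfare at least $(1-\epsilon)W^*$ once $t\ge1+T_0+(9/\kappa)\log(1/\epsilon)$.
\end{thm}
\begin{IEEEproof}
Let $g_t=W^*-U(S^t)\ge0$. By Theorem \ref{thm:network}(c) this sequence is nonincreasing and the first inequality in (\ref{e:rate}) holds. Proposition \ref{prop:first} gives $g_1\le\min\{W^*,nr_K\log(K+1)\}$.

For $t\ge2$ consider the pair $(Q^{t-1},S^t)$ at the multiplier of $S^t$. Then $D_r=0$, and (\ref{e:improve}) gives $D_f=U(S^t)-V(Q^{t-1})\le g_{t-1}-g_t$. By Theorem \ref{thm:robust},
\begin{equation}
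g_{t-1}-g_t\ \ge\ \kappa\min\{g_t/8,\ \delta/150\}.
\label{e:recursion}
\end{equation}
So each round either lowers the gap by at least $\kappa\delta/150$ or divides it by at least $1+\kappa/8$. There are at most $150g_1/(\kappa\delta)\le T_0$ rounds of the first kind. The result follows from $\log(1+\kappa/8)\ge\kappa/9$.
\end{IEEEproof}

The division into two kinds of rounds follows the analysis of Newton's method for self-concordant functions \cite[Sec. 9.6]{Boyd}. We next remove all restrictions on the target weights by letting the regulator announce slightly different ones.

\begin{cor}
\label{cor:all}
Let $0\le\gamma_1\le\dots\le\gamma_K\le1$ and $0<\epsilon\le1$. Run alternating play with $r_k=\gamma_k+k\epsilon/(4K)$. After $O(nK^2\epsilon^{-2}\log K)$ rounds, with an absolute implied constant, the $\gamma$-weighted sum rates of both the BC and the MAC are within $n\epsilon$ of $\max_{R\in\mC}\sum_k\gamma_kR_k$.
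\end{cor}
\begin{IEEEproof}
Let $\eta=\epsilon/(4K)$. Since $r_K\le5/4$, condition (\ref{e:spacing}) holds with $\delta=\eta$ and $\kappa=\eta/2$. After the stated number of rounds the right side of (\ref{e:rate}) is at most $n\epsilon/4$. Let $S$ be either $S^t$ or a MAC profile with the rates of $Q^t$, given by (F3). In both cases $p(S)\le P$ and $U(S)\ge W^*-n\epsilon/4$.

Write $U=U_\gamma+\eta\sum_{k=0}^{K-1}\log|B_k|$, where $U_\gamma$ is the welfare for the weights $\gamma$. Let $S^\gamma$ maximize $U_\gamma$, and put $\bar S=(S+S^\gamma)/2$. The function $U_\gamma$ is concave and $B_k(\bar S)\succeq B_k(S)/2$. Hence
\[
U(S)+\frac{n\epsilon}4\ \ge\ U(\bar S)\ \ge\ U(S)+\frac{U_\gamma(S^\gamma)-U_\gamma(S)}2-nK\eta\log2 .
\]
Thus $U_\gamma(S^\gamma)-U_\gamma(S)\le n\epsilon(1+\log2)/2\le n\epsilon$, and (F2) completes the proof.
\end{IEEEproof}

\subsection{Two User Example}

A scalar channel shows that both terms in (\ref{e:robust}), and the exponent in (\ref{e:rate}), are tight up to absolute constants. Let $r_2=(1+\kappa)r_1$, $\delta=\kappa r_1$ and $\rho=1/(1+\kappa)$. Take $H_1=\nu^{-1/2}$ with $0<\nu<\rho$, and $H_2=1$. The BC profile $(x,P-x)$ has welfare
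\[
w(x)=r_1\log\Big(1+\frac x\nu\Big)+r_2\log\frac{1+P}{1+x},\qquad
w'(x)=\frac{\delta\,(x^*-x)}{(\nu+x)(1+x)},\qquad x^*=\frac{\rho-\nu}{1-\rho}.
\]
Assume $P>x^*$, and put $f(x)=\rho(1+x)-\nu=x^*+\rho(x-x^*)$. This maps $[0,P]$ into $(0,P)$.

Consider a MAC NoE against a profile with $Q_1=x$, and let $y=f(x)$. If user $2$ were silent, then $r_2\tau\le1+x$ and $S_1\le y<P$. So user $2$ is active, with $B_1=1+S_2=r_2\tau/(1+x)$, and $S_1=r_1\tau-\nu B_1=B_1y$. The power condition gives $B_1=(1+P)/(1+y)$, and hence $U(S)=w(y)$.

In a BC NoE against this $S$ we have $r_2\tau\le1+P$, so $Q_1=(r_1\tau/B_1-\nu)_+\le f(y)<P$. User $2$ is therefore active, $r_2\tau=1+P$, and $Q_1=f(y)$. Each half round thus multiplies the distance to $x^*$ by exactly $\rho$. By (\ref{e:improve}), the profile $(x,P-x)$ and its answer $S$ have total regret $D=w(y)-w(x)$. Three conclusions follow.
\begin{itemize}
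\item As $x\to x^*$, the ratio $D/(W^*-U(S))$ tends to $\rho^{-2}-1\le3\kappa$. The slope in (\ref{e:robust}) has the right order.
\item For $x=P\to\infty$, we get $D\to\delta\log(1+\kappa)\le\kappa\delta$, while $W^*-U(S)\to\infty$. The threshold cannot be removed or raised by more than a constant factor.
\item Alternating play has $Q_1^t=(1-\rho^{2t})x^*$, so its gap is of exact order $(1+\kappa)^{-4t}$ as $t\to\infty$.
\end{itemize}

\subsection{Discussion}

\begin{itemize}
\item The term $X$ contains no product of $Q_k$ with $S_k$. A terminal that controls both covariances, and values the sum of its two payoffs, therefore gains nothing by changing both at a two-way equilibrium.
\item The players treat each half round as a one-shot game. We do not analyze players who accept a loss now in order to influence later rounds.
\item Theorem \ref{thm:rate} counts rounds of exact equilibrium play. The scalar search for $\lambda$ within a round is not counted, and we do not claim that $T_0$ is tight.
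\end{itemize}

\section{The Broadcast Channel with Multiple Transmit Constraints}
\label{sec:multi}

Let $\mN$ be a compact convex set of positive semidefinite $n\times n$ matrices, and let $\mN_+$ be the set of its positive definite members. Write $\bar Q=\sum_kQ_k$, and call $Q$ \emph{feasible} if $\Tr[N\bar Q]\le P$ for all $N\in\mN$. We assume that
\begin{equation}
\mN_+\ne\emptyset\qquad\text{and}\qquad N+\sum_kH_k^HH_k\succ0\quad\text{for all }N\in\mN .
\label{e:rank}
\end{equation}
This covers finitely many positive definite constraints on any channel. It also covers per-antenna constraints, and sum power with interference constraints, whenever the stacked channel matrix has full column rank.

Following the minimax duality of \cite{Yu07,Zhang12}, a matrix $N\in\mN_+$ serves as the MAC noise. We replace $I$ by $N$ in $B_k$, replace $p(Q)$ by $\Tr[N\bar Q]$, and write $U_N$ and $W^*(N)$ for the resulting MAC welfare and its maximum. For fixed $N$ the earlier results apply, by the substitution $H_k\to H_kN^{-1/2}$, $Q_k\to N^{1/2}Q_kN^{1/2}$.

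\begin{mydef}
A feasible $Q$ is an NoE against $S$ if $D_f=0$ and $\Tr[N\bar Q]=P$ for some $N\in\mN_+$ and $\lambda>0$. A profile $S$ with $p(S)=P$ is an NoE against $Q$ if $D_r=0$ for some $\lambda>0$ and some $N$ that minimizes $U_N(S)$ over $\mN_+$. We then denote this minimum by $\underline U(S)$. Two-way equilibria and alternating play are defined as before.
\end{mydef}

The first condition is Rosen's, with the shadow prices of all constraints collected in $\lambda N$. The second adds to the MAC one player who chooses the noise.

\begin{prop}
\label{prop:exist2}
Under (\ref{e:rank}) there is an NoE against every feasible $Q$ and against every $S$ of power $P$.
\end{prop}
\begin{IEEEproof}
First let $\mN=\mN_+$. For each $(N,\tau)$, one pass of best responses produces a profile that is continuous in $(N,\tau)$. Let $\Pi$ be the Euclidean projection onto $\mN\times[0,\bar\tau]$. For the BC and the MAC respectively, apply Brouwer's theorem to
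\[
(N,\tau)\mapsto\Pi\big(N+\bar Q,\ \tau+P-\Tr[N\bar Q]\big),\qquad
(N,\tau)\mapsto\Pi\big(N-\nabla_NU_N(S),\ \tau+P-p(S)\big).
\]
The set $\mN$ is uniformly positive definite. For large $\bar\tau$, the argument of Proposition \ref{prop:exist} therefore excludes $\tau\in\{0,\bar\tau\}$, and the power equality holds at a fixed point. For the BC, $N$ then maximizes $\Tr[N\bar Q]$ over $\mN$, so $Q$ is feasible. For the MAC, $N$ satisfies the first order condition for minimizing $U_N(S)$. This suffices, because each rate is convex in the noise covariance \cite{Diggavi01}.

In general, apply this to $\mN+\eta I$ for $0<\eta\le1$, and let $N_\eta$ be the selected matrix. All bounds below are uniform in $\eta$. Fix $N_0\in\mN_+$. The BC profiles are bounded because $\Tr[N_0\bar Q]\le P$, and the MAC profiles have power $P$. So $A_k$ and $B_k$ are bounded above. The equilibrium rates are bounded as well. For the BC this follows from $A_k\succeq I$, and for the MAC from $U_{N_\eta}(S)\le U_{N_0+\eta I}(S)$.

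By Lemma \ref{lem:wf}(a), $\tau\ge P/(n\sum_kr_k)$, and bounded rates give $\tau H_k^HA_k^{-1}H_k\preceq cB_k$ for a constant $c$. Hence $\tau$ is bounded above and $H_k^HH_k\preceq c'B_k$. Since $B_K=N_\eta$ and $B_{k-1}\preceq B_k+PH_k^HH_k$, downward induction gives $\sum_kH_k^HH_k\preceq c''N_\eta$. By (\ref{e:rank}), every limit point of $N_\eta$ as $\eta\to0$ lies in $\mN_+$. All equilibrium conditions therefore pass to the limit along a subsequence.
\end{IEEEproof}

\begin{thm}
\label{thm:multi}
Assume (\ref{e:rank}) and $0<r_1\le\dots\le r_K$. Let $W^*_\mN$ be the largest weighted sum rate in the capacity region of the constrained BC. Two-way equilibria exist, and each of them has $V(Q)=\underline U(S)=W^*_\mN$ and the same rates in both directions. If (\ref{e:spacing}) also holds, alternating play satisfies (\ref{e:rate}) with the same $T_0$, with $W^*_\mN$ and $\underline U$ in place of $W^*$ and $U$.
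\end{thm}
\begin{IEEEproof}
Let $Q$ be feasible. Let $S$ be an NoE against $Q$ with parameters $(N,\lambda)$, and let $Q'$ be an NoE against $S$ with matrix $N'$. Theorem \ref{thm:duality}, applied once with $N'$ and once with $N$, gives
\begin{equation}
V(Q')\ \ge\ U_{N'}(S)\ \ge\ \underline U(S)\ =\ V(Q)+D_f+\lambda\big(P-\Tr[N\bar Q]\big).
\label{e:chain}
\end{equation}
Here $D_f$ is evaluated at $(Q,S,N,\lambda)$, and the last two terms are nonnegative. If $Q$ maximizes $V$ over the compact feasible set, both terms vanish. Then $(Q,S)$ is a two-way equilibrium.

At any two-way equilibrium we may take $Q'=Q$, so both terms again vanish. Thus $(Q,S)$ is a two-way equilibrium for the single constraint $N$. By Theorems \ref{thm:network} and \ref{thm:efficient}, the rates agree and $V(Q)=\underline U(S)=W^*(N)$. Dropping constraints cannot reduce capacity, so $V(Q)\le W^*_\mN\le W^*(N)$. These quantities are therefore equal.

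For alternating play let $g_t=W^*_\mN-\underline U(S^t)$, and let $N_t$ be the noise selected with $S^t$. By (\ref{e:chain}),
\[
0\le W^*_\mN-V(Q^t)\le g_t\le W^*(N_t)-U_{N_t}(S^t).
\]
Also by (\ref{e:chain}), for $t\ge2$ the total regret at $(Q^{t-1},S^t)$ is at most $g_{t-1}-g_t$. Proposition \ref{prop:first} with noise $N_1$ bounds $g_1$, and Theorem \ref{thm:robust} with noise $N_t$ gives (\ref{e:recursion}). The proof ends as in Theorem \ref{thm:rate}.
\end{IEEEproof}

Each half round now requires a fixed point in $N$ as well as in $\lambda$. The theorem bounds the number of rounds and makes no claim about the cost of finding these fixed points.

\section{Conclusions}
\label{sec:conclusions}

A shared power constraint alone makes the MIMO BC game neither efficient nor dual to the MAC game. After the round-trip interference is added to the constraint, welfare plus regret is the same in the two directions of any Gaussian MIMO interference network, at equal total power. For the BC and the MAC with matched coding orders, all two-way equilibria lie on the capacity boundary. For distinct positive weights, pairs with sufficiently small regret are nearly optimal, and alternating play approaches the optimum at a geometric rate that does not depend on the channels or the power. For general networks we obtain monotone improvement and stationary limit points, but not global optimality. It remains open whether tied weights admit a channel-independent rate without perturbation, and whether the transient can be bounded independently of the number of antennas.

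\end{document}
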